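\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\strike}{\mathsf{strike}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}\ }

\title{On the Convergence of Strong Stackelberg Q-learning in\\
Bayesian Stackelberg Markov Games:\\ A Short Disproof and Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defender who runs a Moving Target Defense (MTD) has to commit to a movement
policy, often with only a simulator for guidance. Sengupta and Kambhampati
modeled this task as a Bayesian Stackelberg Markov Game (BSMG) and claimed that
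Bayesian Strong Stackelberg Q-learning (BSS-Q) converges to its Strong
Stackelberg Equilibrium (SSE). This claim is false, so it has no proof at full
strength, simple or otherwise. We give a $2\times2$ game with one non-terminal
state and a unique SSE in which the learned policies oscillate forever, on every
run that explores sufficiently. We then give short proofs of convergence to SSE
for (1) BSS-Q itself in zero-sum and common-payoff games with one attacker type,
(2) BSS-Q with one line changed in all BSMGs where the defender controls the
transitions, and (3) a model-based learner in every BSMG.
\end{abstract}

\section{Introduction}

Moving Target Defense (MTD) changes the configuration of a system so that an
attacker's reconnaissance goes stale. A patient attacker can still learn the
rule by which the system moves. The defender therefore wants the best policy to
commit to against an opponent who knows it, that is, a Strong Stackelberg
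Equilibrium (SSE).

Sengupta and Kambhampati \cite{sk} introduced Bayesian Stackelberg Markov Games
(BSMGs) to describe this problem when play is sequential and the attacker's type
is uncertain. Their algorithm, BSS-Q, is Q-learning in which a state is valued
by the SSE of the one-shot game formed by its current Q-values. Their main
theorem \cite[Proposition 1]{sk} says that BSS-Q converges to the SSE of the
BSMG, with no restriction on rewards or transitions.

We show that this theorem is false. The reason is that a one-shot solver lets
the defender change today's action while the attacker's expectations about
tomorrow stay fixed, whereas a change of stationary policy changes both. For
planning in a known game, this gap was identified by Bucarey, Della Vecchia,
Jean-Marie and Ord\'o\~nez \cite{bucarey}, whose work is the closest to ours. We
prove that the learning algorithm itself fails, for every initialization, every
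tie-breaking rule, and every schedule that gives each Q-value an infinite total
step size. We then prove three replacements. Each falls short of the original
claim, because it restricts the game, changes the algorithm, or both. One
elementary lemma on running averages gives the disproof and both of our
Q-learning results. We use no lemma from \cite{sk} and no convergence theorem
for stochastic approximation.

The next section defines BSMGs and our counterexample. Section 3 states the
results, Section 4 applies them to MTD scenarios, and Section 5 discusses
earlier work. Complete proofs are in Appendix A.

\section{Bayesian Stackelberg Markov Games (BSMGs)}

A BSMG is played by a defender $\D$ and an attacker with types
$\A_1,\dots,\A_t$. It consists of the following.
\begin{itemize}
\item A finite set $S$ of non-terminal states and, in each state $s$, a
distribution $(\theta_i(s))_{i\le t}$ over types. There may also be a terminal
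state, where all values are $0$.
\item Finite action sets. An \emph{entry} $e=(s,i,a,b)$ lists a state, a type,
a defender action and an action of that type. A \emph{table} is a real function
on entries.
\item Reward tables $U^\D$ and $U^\A$, bounded in absolute value by $R$.
\item Transition probabilities $\tau(e,s')$ and a discount factor
$\gamma\in[0,1)$.
\end{itemize}
Tables extend linearly to mixed defender actions $\xi$, and $\|\cdot\|$ is the
maximum norm. For a table $Q$, attacker actions $\bb=(b_1,\dots,b_t)$ and
$v\in\mathbb{R}^S$, write
\[
Q[s,\xi,\bb]=\sum_i\theta_i(s)\,Q(s,i,\xi,b_i),\qquad
(\tau v)(e)=\sum_{s'\in S}\tau(e,s')\,v(s').
\]

As in \cite{sk}, a profile $(x,q)$ consists of a stationary mixed policy $x$ for
the defender and a stationary deterministic policy $q_i$ for each type. Its
values, matching the updates of \cite{sk}, solve
\begin{align*}
V^\D_{x,q}(s)&=(U^\D+\gamma\tau V^\D_{x,q})[s,x(s),q(s)],\\
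V^{\A_i}_{x,q_i}(s)&=(U^\A+\gamma\tau V^{\A_i}_{x,q_i})(s,i,x(s),q_i(s)).
\end{align*}
The tables on the right are the \emph{Q-values} of the profile. Each equation
has the form $v=r+\gamma Pv$ with $P$ substochastic. It therefore has a unique
solution, which is continuous in $x$ and satisfies $\|v\|\le R/(1-\gamma)$.
Iterating the monotone map $u\mapsto r+\gamma Pu$ also shows that
\begin{equation}\label{eq:mono}
r+\gamma Pu\le u\quad\Longrightarrow\quad v\le u .
\end{equation}

A policy $q_i$ is a \emph{best response} to $x$ if it maximizes
$V^{\A_i}_{x,q_i}(s)$ in every state. We use two textbook facts about finite
discounted Markov Decision Processes \cite[Chapter 6]{puterman}. A best response
exists, and $q_i$ is one if and only if $q_i(s)$ maximizes
$(U^\A+\gamma\tau V^{\A_i}_{x,q_i})(s,i,x(s),\cdot)$ for every $s$.

Call $(x,q)$ \emph{admissible} if every $q_i$ is a best response to $x$. An
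\emph{SSE} for a start distribution $\mu$ is an admissible profile that
maximizes $\mu\cdot V^\D_{x,q}$. One exists, since the admissible profiles form
a non-empty compact set. A profile that is an SSE for every $\mu$ is a
\emph{uniform SSE}. This need not exist \cite{bucarey,kudo}, but the two notions
agree when $|S|=1$.

\subsection{Modeling a Wait-or-Strike Scenario as a BSMG}

Fix any $\gamma\in(0,1)$. The game $G_\gamma$ has one non-terminal state, one
attacker type, and the following rewards $(U^\D,U^\A)$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\wait$ (play continues) & $\strike$ (play ends)\\
\midrule
$\keep$ & $(0,\,0)$ & $(-1,\,1)$\\
$\move$ & $(0,\,0)$ & $(-2,\,\gamma/2)$\\
\bottomrule
\end{tabular}
\end{center}
A strike during a migration earns the attacker little but causes a costly
outage. Against any stationary policy, a strike has a fixed positive expected
reward, which waiting only discounts. So the attacker's only best response is
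$\strike$, and the unique SSE is $(\keep,\strike)$, with values $(-1,1)$. Its
Q-values are the rewards in the $\strike$ column and $(-\gamma,\gamma)$ in both
cells of the $\wait$ column.

\section{Strong Stackelberg Q-learning in BSMGs}

For an attacker table $Q$, let
\[
K_s(Q)=\{(\xi,\bb): b_i\text{ maximizes }Q(s,i,\xi,\cdot)\text{ for every }i\}.
\]
This set is compact and contains a pair for every $\xi$. Algorithm 1 restates
BSS-Q in this notation.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: BSS-Q \cite{sk}.} Start from any tables $Q^\D_0,Q^\A_0$.
For $n=0,1,\dots$:
\begin{enumerate}
\item For each $s$, let $(x_n(s),q_n(s))$ maximize $Q^\D_n[s,\xi,\bb]$ over
$K_s(Q^\A_n)$. Let $V^\D_n(s)$ be the maximum, and let
$V^{\A_i}_n(s)=Q^\A_n(s,i,x_n(s),q_{n,i}(s))$.
\item Choose an entry $e_n$, of type $i$ say, and a step size
$\alpha_n\in[0,1]$. The simulator returns the rewards of $e_n$ and a fresh
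sample $s'_n\sim\tau(e_n,\cdot)$.
\item $Q^\D_{n+1}(e_n)=(1-\alpha_n)Q^\D_n(e_n)
+\alpha_n\big(U^\D(e_n)+\gamma V^\D_n(s'_n)\big)$.
\item $Q^\A_{n+1}(e_n)=(1-\alpha_n)Q^\A_n(e_n)
+\alpha_n\big(U^\A(e_n)+\gamma V^{\A_i}_n(s'_n)\big)$.
\end{enumerate}
All other entries are unchanged.
\end{minipage}}
\end{center}

We allow the choices in lines 1 and 2 to depend on the past in any way, which
covers the episodic $\epsilon$-greedy sampling of \cite{sk}.\footnote{In
\cite{sk}, a state keeps a default policy until its first visit. To match this,
start counting $n$ once every state has been visited.} Put
$\alpha_n(e)=\alpha_n$ if $e=e_n$ and $\alpha_n(e)=0$ otherwise. The usual
conditions on exploration and learning rates are that, for every entry $e$,
\[
\text{(E)}\quad\sum_n\alpha_n(e)=\infty,\qquad\qquad
\text{(R)}\quad\sum_n\alpha_n(e)^2<\infty .
\]
Our main tool says that a running average ends up between the limiting bounds of
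its targets.

\head{Lemma 1.}Let $\alpha_n\in[0,1]$ with $\sum_n\alpha_n=\infty$. Let real
sequences satisfy $y_{n+1}=(1-\alpha_n)y_n+\alpha_n(z_n+w_n)$, and suppose that
$\sum_n\alpha_nw_n$ converges. Then
\[
\liminf z_n\le\liminf y_n\le\limsup y_n\le\limsup z_n .
\]

\head{Proposition 1. (Non-convergence Result)}Let $\gamma\in(0,1)$. On every run
of BSS-Q in $G_\gamma$ that satisfies (E), none of the sequences $x_n$, $q_n$,
$V^\D_n$, $V^\A_n$ converges, and $(Q^\D_n,Q^\A_n)$ does not converge to the
Q-values of the SSE.

\medskip
This refutes \cite[Proposition 1]{sk}. Indeed, $\epsilon$-greedy sampling with
$\epsilon$ bounded away from $0$ almost surely visits all four entries of
$G_\gamma$ infinitely often. Then (E) holds for the constant step size used in
\cite{sk}, and both (E) and (R) hold for step size $1/k$ at the $k$-th visit to
an entry. Since the policies have no limit at all, a different definition of SSE
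would not rescue the claim. Nor would a restriction to zero-sum rewards.

\head{Corollary 1.}For every $\gamma\in(0,1)$, there is a BSMG with two attacker
types, $U^\A=-U^\D$ and a unique SSE in which neither $x_n$ nor $q_n$ converges
on any run that satisfies (E).

\medskip
The argument in \cite{sk} rests on showing that the update is a contraction.
When it compares two tables, it uses the same attacker response map for both,
although responses depend on the table. In fact, the update is not even
continuous. Take the Q-values of the SSE of $G_\gamma$ and replace the
attacker's two $\wait$ entries by $c$. Line 1 returns the values $(-1,1)$ for
$c<\gamma/2$ and $(-\gamma,c)$ for $c\ge\gamma/2$. The case $c=\gamma$ also
refutes \cite[Lemma 2]{sk}, which says that an SSE solves the one-shot games
formed by its own Q-values.

Convergence does hold when the defender's one-shot value is, in the limit, a
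non-expansive function of the defender's table alone.

\head{Proposition 2. (Convergence Result)}Assume that (E) and (R) hold almost
surely, and that either
\begin{itemize}
\item[(a)] there is one attacker type and $U^\A=\sigma U^\D$ with
$\sigma\in\{-1,1\}$, or
\item[(b)] $\tau((s,i,a,b),\cdot)$ does not depend on $b$, and line 4 is
replaced by $Q^\A_{n+1}(e_n)=U^\A(e_n)$.
\end{itemize}
Then, almost surely, every limit point of $(x_n,q_n)$ is a uniform SSE, and
$V^\D_n$ and $Q^\D_n$ converge to the defender's values and Q-values at that
SSE.

\medskip
Profiles form a compact set, so $(x_n,q_n)$ approaches the set of uniform SSEs,
and converges if there is only one. Case (b) allows arbitrary rewards and any
number of types, but it is false with the original line 4. To see this, take a
one-shot game with one defender action and two attacker actions, with rewards
$(1,0)$ and $(0,0)$. Start the attacker's table at $0$ and $1$ respectively, and
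keep $\alpha_n<1$. BSS-Q then selects the second action forever, while the SSE
uses the first.

For a general BSMG, the same samples suffice if they are used differently. Let
$N_n$ be the least number of times that any entry has been sampled before step
$n$. Once $N_n\ge1$, let $\widehat V$ denote values in the game with the
observed rewards and the empirical transition frequencies. The \emph{relaxed
learner} outputs a profile $(x_n,q_n)$ that maximizes
$\mu\cdot\widehat V^\D_{x,q}$ subject to
\begin{equation}\label{eq:relaxed}
\widehat V^{\A_i}_{x,q_i}(s)\ \ge\ \widehat V^{\A_i}_{x,q'_i}(s)-N_n^{-1/3}
\qquad\text{for all }i,\ s\text{ and }q'_i .
\end{equation}
The feasible set is non-empty and compact, so a maximizer exists. We do not
claim that it can be computed efficiently.

\head{Proposition 3. (Learning in General BSMGs)}Take any BSMG and any $\mu$,
and assume that almost surely every entry is sampled infinitely often. Then,
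almost surely, every limit point of the relaxed learner's output is an SSE for
$\mu$.

\section{MTD Scenarios}

We ran no experiments, and our results do not dispute the measurements in
\cite{sk}. Here we record which guarantees apply to the scenarios studied there,
and illustrate the failure in ours.

\subsubsection*{MTD for Web-applications}
The state is the deployed configuration, and the attacker's action has no effect
on the next one. This remains true in the variant where expensive switches may
be aborted. Proposition 2(b) therefore covers both versions, with their three
attacker types and general-sum rewards.

\subsubsection*{MTD for IDS Placement}
In the placement of Intrusion Detection Systems, rewards are general-sum and a
successful exploit changes the state. Proposition 3 applies, but Proposition 2
does not. We do not determine whether BSS-Q converges in this particular game.

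\subsubsection*{The Wait-or-Strike Game}
Take $\gamma=0.8$, as in the experiments of \cite{sk}, and for illustration
update all entries at once with step size $1$. Starting from the SSE values, we
get $V^\D=-V^\A$ throughout, and $V^\A$ runs through the cycle
\[
1\ \to\ 0.8\ \to\ 0.64\ \to\ 0.512\ \to\ 0.4096\ \to\ 1 .
\]
As long as $\gamma V^\A\ge0.4$, the defender can induce the attacker to wait.
Each delay lowers the attacker's value, until waiting is no longer worthwhile.
The solver then returns to $(\keep,\strike)$, which makes waiting attractive
again.

\section{Discussion and Related Work}

\head{Multi-agent Reinforcement Learning in Markov Games}Convergence of
Q-learning is classical for zero-sum and common-payoff games
\cite{szepesvari,littman}. Proposition 2(a) is essentially that result, adapted
to two separately learned tables, and its fixed-point step goes back to Shapley
\cite{shapley}. Stackelberg Q-learning with one follower was studied by
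K\"on\"onen \cite{kononen}. Zinkevich, Greenwald and Littman \cite{zinkevich}
showed that value iteration for Nash and correlated equilibria can cycle in
general-sum games. Lemma 1 is a standard kind of estimate, and absorbing the
tail of the noise series into the iterate is a familiar device in stochastic
approximation \cite{kushner}.

\head{Leader-follower scenarios}Bucarey et al.\ \cite{bucarey} distinguish
stationary SSEs from fixed points of the one-shot Stackelberg operator. They
give examples in which one of the two fails to exist, or both exist and differ,
and their report predates \cite{sk}. They also prove that the notions agree in
team games and in games with myopic follower strategies, which include those
with leader-controlled transitions. That observation underlies Proposition 2(b).
Fixed points that are not SSEs are studied further in \cite{kudo,dibangoye}.
Zhang and Zhou \cite{zhang} study time inconsistency and non-existence of
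equilibria in Stackelberg stopping games, which $G_\gamma$ resembles. What
Proposition 1 adds is a very small example with a proof that covers every
asynchronous run satisfying (E).

\head{Learning Stackelberg equilibria}Zhong et al.\ \cite{zhong} give learning
guarantees for Markov games with myopic followers. Jeong and Lee \cite{jeong}
bound the error of Stackelberg Q-value iteration with deterministic policies.
Their bound has a non-vanishing term, so it does not imply convergence. Bai et
al.\ \cite{bai} learn Stackelberg equilibria by optimizing over approximate best
responses in an estimated game. Proposition 3 applies their idea to BSMGs, with
a slack that vanishes more slowly than the estimation error.

\section{Conclusion}

BSS-Q need not converge to the SSE of a BSMG, even with one non-terminal state,
one attacker type and a unique equilibrium. It does converge in zero-sum and
common-payoff games with one type and, after a change to one line, whenever the
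defender controls the transitions. In general, an SSE can still be learned from
the same simulator by optimizing over whole policies.

\begin{thebibliography}{99}
\bibitem{sk} S. Sengupta and S. Kambhampati. Multi-agent reinforcement learning
in Bayesian Stackelberg Markov games for adaptive moving target defense.
arXiv:2007.10457, 2020.
\bibitem{bucarey} V. Bucarey, E. Della Vecchia, A. Jean-Marie and
F. Ord\'o\~nez. Stationary strong Stackelberg equilibrium in discounted
stochastic games. INRIA Research Report RR-9271, 2019; \emph{IEEE Transactions
on Automatic Control}, 2022.
\bibitem{puterman} M. L. Puterman. \emph{Markov Decision Processes}. Wiley,
1994.
\bibitem{kudo} M. Kudo and Y. Akimoto. Policy iteration for two-player
general-sum stochastic Stackelberg games. arXiv:2405.06689, 2024.
\bibitem{szepesvari} C. Szepesv\'ari and M. L. Littman. A unified analysis of
value-function-based reinforcement-learning algorithms. \emph{Neural
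Computation}, 11(8), 1999.
\bibitem{littman} M. L. Littman. Value-function reinforcement learning in Markov
games. \emph{Cognitive Systems Research}, 2(1):55--66, 2001.
\bibitem{shapley} L. S. Shapley. Stochastic games. \emph{Proceedings of the
National Academy of Sciences}, 39(10):1095--1100, 1953.
\bibitem{kononen} V. K\"on\"onen. Asymmetric multiagent reinforcement learning.
\emph{Web Intelligence and Agent Systems}, 2(2), 2004.
\bibitem{zinkevich} M. Zinkevich, A. Greenwald and M. L. Littman. Cyclic
equilibria in Markov games. \emph{Advances in Neural Information Processing
Systems}, 18, 2005.
\bibitem{kushner} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation
and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{dibangoye} J. S. Dibangoye, T. Le Marre, O. Sankur and
F. Schwarzentruber. On dynamic programming theory for leader-follower stochastic
games. arXiv:2512.05667, 2025.
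\bibitem{zhang} J. Zhang and Z. Zhou. Stackelberg stopping games.
arXiv:2507.19746, 2025.
\bibitem{zhong} H. Zhong, Z. Yang, Z. Wang and M. I. Jordan. Can reinforcement
learning find Stackelberg-Nash equilibria in general-sum Markov games with
myopic followers? arXiv:2112.13521, 2021.
\bibitem{jeong} N. Jeong and D. Lee. Finite-time analysis of Q-value iteration
for general-sum Stackelberg games. arXiv:2604.04394, 2026.
\bibitem{bai} Y. Bai, C. Jin, H. Wang and C. Xiong. Sample-efficient learning of
Stackelberg equilibria in general-sum games. arXiv:2102.11494, 2021.
\bibitem{williams} D. Williams. \emph{Probability with Martingales}. Cambridge
University Press, 1991.
\end{thebibliography}

\newpage
\section{Supplementary Material}
\section*{Appendix A -- Proofs}

Every value in line 1 is an average of table entries. By induction, all tables
and values of Algorithm 1 are therefore bounded in absolute value by
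$C=\max\{\|Q^\D_0\|,\|Q^\A_0\|,R/(1-\gamma)\}$. We apply Lemma 1 to one entry
$e$ at a time, with step sizes $\alpha_n(e)$, and with $w_n=0$ unless stated
otherwise. There are finitely many entries, so $\limsup$ commutes with a maximum
over them.

\subsection{Lemma 1}

Let $T_n=\sum_{m\ge n}\alpha_mw_m$, so that $T_n\to0$. The sequence
$\bar y_n=y_n+T_n$ satisfies
$\bar y_{n+1}=(1-\alpha_n)\bar y_n+\alpha_n(z_n+T_n)$. Given $c>\limsup z_n$,
choose $N$ such that $z_n+T_n\le c$ for all $n\ge N$. Then
\[
\bar y_n-c\ \le\ (\bar y_N-c)\prod_{m=N}^{n-1}(1-\alpha_m)\ \longrightarrow\ 0,
\]
so $\limsup y_n\le c$. Changing all signs gives the lower bound.
\hfill$\square$

\subsection{Proposition 1 (Non-convergence Result)}

We omit the state and the type from the notation. By Lemma 1, the $\strike$
entries of both tables converge to their rewards. The target of a player's
$\wait$ entry is $\gamma$ times that player's current value. Put
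$m_n=\max_aQ^\A_n(a,\wait)$ and $L=\limsup m_n$. Lemma 1 gives
\begin{equation}\label{eq:L}
L\ \le\ \gamma\limsup V^\A_n\ \le\ \gamma\max\{L,1\},
\qquad\text{and hence}\qquad L\le\gamma<1 .
\end{equation}
So, for large $n$, we have $(\keep,\strike)\in K(Q^\A_n)$, and also
$Q^\D_n(\keep,\strike)>Q^\D_n(\move,\strike)$. Therefore, for large $n$,
\begin{equation}\label{eq:strike}
q_n=\strike\quad\Longrightarrow\quad
x_n=\keep\ \text{ and }\ (V^\D_n,V^\A_n)=(-1,1)+o(1).
\end{equation}

\step{Step 1: $q_n=\strike$ infinitely often.}Otherwise $V^\A_n\le m_n$ for
large $n$, so the first inequality of \eqref{eq:L} gives $L\le\gamma L$, that
is, $L\le0$. This contradicts
$m_n\ge V^\A_n\ge Q^\A_n(x_n,\strike)\ge\gamma/2-o(1)$.

\step{Step 2: the tables do not converge to the Q-values of the SSE.}Suppose
that they do. Since $\gamma>\gamma/2$, we have $(\move,\wait)\in K(Q^\A_n)$ for
large $n$, so $V^\D_n\ge-\gamma-o(1)$. This contradicts Step 1 and
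\eqref{eq:strike}.

\step{Step 3: $q_n=\wait$ infinitely often.}Otherwise
$(V^\D_n,V^\A_n)\to(-1,1)$ by \eqref{eq:strike}. By Lemma 1, the $\wait$ entries
then converge to $(-\gamma,\gamma)$, which contradicts Step 2.

\smallskip
Thus $q_n$ does not converge. At the steps where $q_n=\wait$,
\[
x_n(\keep)-o(1)\ \le\ Q^\A_n(x_n,\strike)\ \le\ V^\A_n\ \le\ m_n\ \le\
\gamma+o(1),
\]
where $x_n(\keep)$ is the probability of $\keep$. Along the other steps, both
$x_n(\keep)$ and $V^\A_n$ tend to $1$ by \eqref{eq:strike}. So neither
converges. Finally, if $V^\D_n$ converged, its limit would be $-1$ by Step 1 and
\eqref{eq:strike}. The defender's $\wait$ entries would then tend to $-\gamma$,
and so would $V^\D_n$ along the steps where $q_n=\wait$, a contradiction.
\hfill$\square$

\subsection{Corollary 1}

Take one non-terminal state and two equally likely types. Type $\A_1$ has the
actions, rewards and transitions of the attacker in $G_\gamma$. Type $\A_2$ has
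a single action, which ends play and earns it $-1$ against $\keep$ and
$-\gamma/4$ against $\move$. Set $U^\D=-U^\A$.

When $\A_1$ strikes, the defender expects $0$ from $\keep$ and $-\gamma/8$ from
$\move$. So the unique SSE is again $(\keep,\strike)$, now with
$(V^\D,V^{\A_1})=(0,1)$. All entries that end play converge to their rewards.
Hence \eqref{eq:L}, \eqref{eq:strike} and Step 1 hold for $\A_1$, with $(0,1)$
in place of $(-1,1)$. In Step 2, the pair $(\move,\wait)$ now gives
$V^\D_n\ge\gamma/8-o(1)$, which is again a contradiction. Step 3 holds with
$(0,\gamma)$ as the limit of the $\wait$ entries, and the bound on $x_n(\keep)$
is unchanged. \hfill$\square$

\subsection{Proposition 2 (Convergence Result)}

For a table $Q$, define $F(Q)\in\mathbb{R}^S$ by
\[
F(Q)(s)=
\begin{cases}
\max_\xi\min_{\bb}Q[s,\xi,\bb] & \text{in case (a) with }\sigma=-1,\\
\max_\xi\max_{\bb}Q[s,\xi,\bb] & \text{in case (a) with }\sigma=1,\\
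\max_{(\xi,\bb)\in K_s(U^\A)}Q[s,\xi,\bb] & \text{in case (b).}
\end{cases}
\]
The sets over which we optimize do not depend on $Q$, so
$\|F(Q)-F(Q')\|\le\|Q-Q'\|$. Hence $v\mapsto F(U^\D+\gamma\tau v)$ is a
contraction. Let $v^*$ be its fixed point and put $Q^*=U^\D+\gamma\tau v^*$, so
that $F(Q^*)=v^*$.

\step{Step 1: $V^\D_n-F(Q^\D_n)\to0$.}In case (b), $Q^\A_n=U^\A$ once every
entry has been sampled, and the difference is then $0$. In case (a), the table
$H_n=Q^\A_n-\sigma Q^\D_n$ is updated with target
$\gamma(V^\A_n-\sigma V^\D_n)(s'_n)$, whose absolute value is at most
$\gamma\|H_n\|$. Lemma 1 gives $\limsup\|H_n\|\le\gamma\limsup\|H_n\|$, so
$H_n\to0$. For each $\xi$, any maximizer of $Q^\A_n[s,\xi,\cdot]$ maximizes
$\sigma Q^\D_n[s,\xi,\cdot]$ to within $2\|H_n\|$. Thus
$\|V^\D_n-F(Q^\D_n)\|\le2\|H_n\|$.

\step{Step 2: $Q^\D_n\to Q^*$ and $V^\D_n\to v^*$.}Fix an entry $e$. The error
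$y_n=Q^\D_n(e)-Q^*(e)$ obeys the recursion of Lemma 1 with
\[
z_n=\gamma\,\big(\tau(V^\D_n-v^*)\big)(e),\qquad
w_n=\gamma\big(V^\D_n(s'_n)-(\tau V^\D_n)(e_n)\big).
\]
Given everything before $s'_n$ is drawn, $\alpha_n(e)$ is known and $w_n$ has
mean zero. Also $|w_n|\le2C$. A square-integrable martingale converges almost
surely on the event that the conditional variances of its increments have a
finite sum \cite[Section 12.13]{williams}. So, by (R), $\sum_n\alpha_n(e)w_n$
converges almost surely. By Step 1, $|z_n|\le\gamma\|Q^\D_n-Q^*\|+o(1)$. Lemma 1
now gives
\[
\limsup\|Q^\D_n-Q^*\|\ \le\ \gamma\limsup\|Q^\D_n-Q^*\| .
\]
Thus $Q^\D_n\to Q^*$, and $V^\D_n\to v^*$ by Step 1.

\step{Step 3: every limit point $(x,q)$ is admissible and has value $v^*$.}Taking
limits along a subsequence in line 1 gives $v^*(s)=Q^*[s,x(s),q(s)]$ for all
$s$. This is the equation that defines $V^\D_{x,q}$, so $V^\D_{x,q}=v^*$.

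In case (a), $Q^\A_n\to\sigma Q^*=U^\A+\gamma\tau V^\A_{x,q}$. The inequalities
that define $K_s$ pass to the limit, so $q(s)$ maximizes this table against
$x(s)$. Hence $q$ is a best response. In case (b), the continuation term does
not depend on the attacker's action. So a profile is admissible exactly when it
lies in $K_s(U^\A)$ in every state $s$. This holds for $(x_n,q_n)$ when $n$ is
large, and hence for $(x,q)$.

\step{Step 4: every admissible $(x',q')$ has $V^\D_{x',q'}\le v^*$.}In case (b),
and in case (a) with $\sigma=1$, we have
$Q^*[s,x'(s),q'(s)]\le F(Q^*)(s)=v^*(s)$ for all $s$, and \eqref{eq:mono}
applies. In case (a) with $\sigma=-1$, let $q''(s)$ minimize
$Q^*[s,x'(s),\cdot]$. The same inequality holds for $(x',q'')$, so
$V^\D_{x',q''}\le v^*$. In a zero-sum game the best response $q'$ minimizes the
defender's value, so $V^\D_{x',q'}\le V^\D_{x',q''}\le v^*$.

\smallskip
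By Steps 3 and 4, $(x,q)$ is a uniform SSE, with defender values $v^*$ and
Q-values $Q^*$. \hfill$\square$

\subsection{Proposition 3 (Learning in General BSMGs)}

Each next state sampled at an entry $e$ has law $\tau(e,\cdot)$ given the past,
so the successive samples at $e$ are independent with that law. By Hoeffding's
inequality, the frequency of $s'$ among the first $k$ of them differs from
$\tau(e,s')$ by more than $k^{-2/5}$ with probability at most
$2\exp(-2k^{1/5})$. This bound is summable and $N_n\to\infty$. By the
Borel--Cantelli lemma, almost surely all empirical transition probabilities are
within $N_n^{-2/5}$ of the true ones for large $n$.

If $v=r+\gamma Pv$ and $\hat v=r+\gamma\hat P\hat v$, then
$\|\hat v-v\|\le\gamma\|\hat v-v\|+\gamma\|(\hat P-P)v\|$. So, for large $n$,
the estimated and true values of every player under every profile differ by at
most
\[
\rho_n=\frac{|S|\,R}{(1-\gamma)^2}\,N_n^{-2/5}=o\big(N_n^{-1/3}\big).
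\]
Let $(x^*,q^*)$ be an SSE for $\mu$. Once $2\rho_n\le N_n^{-1/3}$, it satisfies
\eqref{eq:relaxed}. The optimality and feasibility of $(x_n,q_n)$ then give, for
all $i$, $s$ and $q'_i$,
\[
\mu\cdot V^\D_{x_n,q_n}\ge\mu\cdot V^\D_{x^*,q^*}-2\rho_n,\qquad
V^{\A_i}_{x_n,q_{n,i}}(s)\ge V^{\A_i}_{x_n,q'_i}(s)-N_n^{-1/3}-2\rho_n .
\]
Values are continuous in the profile. So every limit point is admissible, by the
second inequality, and earns at least the SSE value, by the first. It is
therefore an SSE for $\mu$. \hfill$\square$

\end{document}
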